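# How Many Bits Can Vector Compression Save? A Constant-Factor Limit for Every Residual Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed decentralized learning commonly quantizes each entry of a model residual and then entropy codes the result. We bound what any other compressor can gain over this architecture. Suppose the residual has i.i.d. entries of finite variance, and some compressor attains a given mean squared error with $B$ bits. We prove that a scalar quantizer with a shared seed attains the **same error** with at most $(\pi\ln 2)B+2$ bits, where $\pi\ln2<2.18$. If the original compressor is unbiased, so is its replacement. The bound holds for every distribution, dimension and error level, including the sparse regime where the classical additive guarantees exceed the whole bit budget. An explicit distribution shows that the factor cannot be lowered to $2.03$. For blocks with arbitrary internal dependence we obtain a factor below $22$, independent of the block size. This follows from a functional representation theorem that preserves means, does not increase second moments, and has no additive overhead.

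## 1 Introduction

Nodes that train a model over a network spend much of their bandwidth exchanging model updates. Campbell, Liu, Woldemariam and Scaglione [1] reduce this cost in their algorithm Malcom-PSGD. It sparsifies the model with an $\ell_1$ penalty, rounds each entry of the residual with a dithered scalar quantizer, and applies the near-entropy code of [2]. They analyze the bit rate under an i.i.d. Laplace model and report savings of about 75% over QSGD [3].

The redundancy of their lossless code is bounded in proportion to the number of nonzero symbols, so it shrinks as the residual becomes sparse. We ask whether the loss from scalar quantization also shrinks with the bit rate.

**Related Work.** Entropy-coded scalar quantization loses $0.254$ bit per entry against the rate–distortion function at high resolution [4]. Ziv [5] proved that subtractive dithering loses at most $0.754$ bit per entry for every source and error level; see also [6]. At low rates, precise results are available for particular sources, such as Laplace [7] and Gaussian [8] variables. The strong functional representation lemma of Li and El Gamal [9] turns any channel carrying $I$ bits into a quantizer with a shared seed and entropy at most $I+\log_2(I+1)+4$. Bounds for gradient compression such as [10, 11] concern the worst vector on a sphere, and so do not see sparsity.

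**The Gap.** The universal guarantees above are additive. If the optimal rate is $0.001$ bit per entry, Ziv's bound leaves room for a vector compressor that is 755 times cheaper than every scalar one. To our knowledge, no published result bounds this ratio by a constant at equal error.

**Our Contributions.**

- We prove that every compressor needs at least $1/(\pi\ln2)$ times the best scalar rate at the same error. The same holds within the class of unbiased compressors (Theorem 3).
- We show that this is within 8% of the best possible constant (Theorem 4).
- We prove a functional representation theorem whose cost is proportional to the mutual information. A single quantizer serves all square-integrable functions of the channel output (Theorem 2). This extends the lower bound to blocks of any size.

## 2 Compressing Model Residuals

Information is measured in nats unless we say bits. Put
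$$C=\pi\ln2,\qquad K_1=C,\qquad K_k=10C\quad(k\ge2).$$

**Assumption 1 (Residual model).** The residual $\mathbf p\in\mathbb R^{d}$, with $d=nk$, consists of $n$ independent copies of a random vector $X\in\mathbb R^k$ with $\mathbb E\|X\|^2<\infty$. The law of $X$ is known to both ends of the link.

The model of [1] is the case of $k=1$ and Laplace $X$.

**Compressors.** A compressor may process the whole residual and use shared and private randomness independent of $\mathbf p$. It sends a message from a code that is prefix-free given the shared randomness, and the receiver outputs $\hat{\mathbf p}$. Its cost is the expected message length. It is *unbiased* if $\mathbb E[\hat{\mathbf p}\mid\mathbf p]=\mathbf p$.

**Seeded Quantizers.** A seeded quantizer of $X$ consists of a seed $Z$ independent of $X$ and a countably valued index $Q=q(X,Z)$. Its rate is $H(Q\mid Z)$. A *reconstruction* is any function of $(Q,Z)$. For $k=1$ this is scalar quantization with shared randomness, which includes subtractive dithering and random subsampling.

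For $D>0$ define
$$R(D)=\inf\{I(X;Y):\mathbb E\|Y-X\|^2\le D\},$$
$$S(D)=\inf\{H(Q\mid Z):\mathbb E\|\hat Y-X\|^2\le D\},$$
where $\hat Y$ ranges over reconstructions from seeded quantizers. Define $R^{u}$ and $S^{u}$ by also requiring $\mathbb E[Y\mid X]=X$ and $\mathbb E[\hat Y\mid X]=X$, respectively. By time sharing, all four functions are convex. They are also nonincreasing.

## 3 Replacing a Channel by a Quantizer

The main step compares the two problems in the Lagrangian form of entropy-constrained quantization [12].

**Lemma 1.** Let $X$ take finitely many values, let $x(X)$ be a real function of $X$, and let $Y$ be real and square integrable. There is a deterministic function $Q$ of $X$ such that
$$\tfrac12\mathbb E\operatorname{Var}(x(X)\mid Q)+\frac{H(Q)}{C}\le\tfrac12\mathbb E(x(X)-Y)^2+I(X;Y).\tag{1}$$

The proof is in Appendix A.2. We bound the right side from below by decoding $X$ from $Y$ plus Gaussian noise. The optimizer of this relaxed problem divides the values of $X$ into ordered groups. We show that splitting off the lighter of the two outer groups always pays for its entropy, and then recurse.

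**Theorem 1.** Let $X$ be a random vector and let $Y\in\mathbb R^k$ be square integrable. For every $\epsilon>0$ there is a seeded quantizer of $X$ with a reconstruction $\hat Y$ such that
$$\mathbb E[\hat Y\mid X]=\mathbb E[Y\mid X],\qquad \mathbb E\|\hat Y\|^2\le\mathbb E\|Y\|^2+\epsilon,\qquad H(Q\mid Z)\le K_kI(X;Y)+\epsilon.$$

The proof is in Appendix A.4. The case $k\geq2$ rests on the following statement, proved in Appendix A.3.

**Theorem 2.** Let $X$ take finitely many values and let $Y$ be arbitrary. There is a seeded quantizer of $X$ with
$$H(Q\mid Z)\le10C\,I(X;Y)$$
and the following property. For every real $g$ with $\mathbb Eg(Y)^2<\infty$, some reconstruction $\hat g$ satisfies
$$\mathbb E[\hat g\mid X]=\mathbb E[g(Y)\mid X],\qquad \mathbb E\hat g^2\le\mathbb Eg(Y)^2.$$

**Remark.** It follows that $(Q,Z)$ estimates *every* function of $X$ at least as well as $Y$ does, in mean square.

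**Remark.** No such bound holds if one must reproduce the full conditional law of $Y$, as in [9]. Let $X$ be a uniform bit, and obtain $Y$ by flipping it with probability $(1-\eta)/2$. Then $I(X;Y)=O(\eta^2)$. Any representation $Y=q(X,Z)$ has $q(0,Z)\ne q(1,Z)$ with probability at least $\eta$, so $H(Y\mid Z)\ge\eta\ln2$.

## 4 Communication Bit Rate Analysis

**Theorem 3.** Under Assumption 1, for every $D>0$,
$$R(D)\ge\frac{S(D)}{K_k},\qquad R^u(D)\ge\frac{S^u(D)}{K_k}.\tag{2}$$
Any compressor with $\mathbb E\|\hat{\mathbf p}-\mathbf p\|^2\le nD$ and cost $B$ bits therefore has
$$B\ge\frac{nS(D)}{K_k\ln 2}.$$
Quantizing each block separately and entropy coding the indices meets the same error bound with at most $K_kB+2$ bits. For unbiased compressors these statements hold with $S^u$, and the replacement is unbiased.

**Theorem 4.** There is a real $X$ of finite variance with
$$\sup_{D<\operatorname{Var}X}\frac{S(D)}{R(D)}>2.03,\qquad\sup_{D>0}\frac{S^u(D)}{R^u(D)}>2.03.$$

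The proofs are in Appendices A.5 and A.6. Vector compressors approach both $R$ and $R^u$ as $n\to\infty$, for example by applying [9] to the whole residual. The largest possible saving over scalar quantization thus lies between $2.03$ and $2.18$.

**Remark.** Keeping the error unchanged matters for sparse residuals. A few large entries may carry nearly all the variance. A guarantee of removing a constant fraction of the optimal amount of variance could then be met while ignoring every other entry. Theorem 3 applies however small $D$ is relative to the variance.

**Remark.** For memoryless sources, time-shared scalar quantizers are optimal among causal source codes [13]. Hence (2) also shows that causality costs at most a factor $\pi\ln2$ in rate under squared error.

**The Laplace Residual Model.** Let $X$ have density $e^{-|x|}/2$. Use the deterministic range $2\ln(d/\epsilon)$ from the analysis in [1], ignore overload, and place a grid point at zero. Up to rescaling, their quantizer with $L$ levels becomes stochastic rounding to $\Delta\mathbb Z$, where $\Delta=2\ln(d/\epsilon)/L$. Let $D_\Delta$ be its mean squared error and $H_\Delta$ its output entropy.

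For a fine grid, $D_\Delta\le\Delta^2/4$, and the Shannon lower bound gives
$$R(D_\Delta)\ge\ln(2e)-\tfrac12\ln(2\pi eD_\Delta)\ge\ln(1/\Delta).$$
No code can therefore keep the rate bounded as $L\to\infty$. The summary $\mathcal O(de^{-1/L})$ in [1, Theorem 2] cannot hold in that limit.

For a coarse grid, $\Delta>2$, we have $D_\Delta\ge\mathbb E[|X|(\Delta-|X|)]=\Delta-2$. Adding Gaussian noise of variance $D_\Delta$ shows that $R^u(D_\Delta)\le1/(\Delta-2)$. The rounded value is nonzero with probability $(1-e^{-\Delta})/\Delta$, so
$$\frac{H_\Delta}{R^u(D_\Delta)}\ge(1-2/\Delta)(1-e^{-\Delta})\ln\Delta .$$
At fixed $L$ and $\epsilon$, the rate of this quantizer can thus be improved by a factor of at least $(1-o(1))\ln\ln d$. By Theorem 3, a seeded scalar quantizer obtains all of the available improvement except for a factor of at most $\pi\ln2$.

## 5 Conclusion

For every i.i.d. residual model, scalar quantization followed by entropy coding can come within a factor $2.18$ of the optimal number of bits at the same error, with or without unbiasedness. We have not closed the gap between $2.03$ and $2.18$.

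The quantizer depends on the residual law, and its error is averaged over that law. Our results therefore concern the bit analysis in [1]. They do not supply the pointwise contraction used in its convergence analysis.

## References

1. A. Campbell, H. Liu, L. Woldemariam, A. Scaglione. Compressed and sparse models for non-convex decentralized learning. arXiv:2311.05760.
2. L. Woldemariam, H. Liu, A. Scaglione. Low-complexity vector source coding for discrete long sequences with unknown distributions. arXiv:2309.05633.
3. D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.
4. H. Gish, J. Pierce. Asymptotically efficient quantizing. *IEEE Trans. Inf. Theory*, 1968.
5. J. Ziv. On universal quantization. *IEEE Trans. Inf. Theory*, 1985.
6. R. Zamir, M. Feder. On universal quantization by randomized uniform/lattice quantizers. *IEEE Trans. Inf. Theory*, 1992.
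7. G. Sullivan. Efficient scalar quantization of exponential and Laplacian random variables. *IEEE Trans. Inf. Theory*, 1996.
8. D. Marco, D. Neuhoff. Low-resolution scalar quantization for Gaussian sources and squared error. *IEEE Trans. Inf. Theory*, 2006.
9. C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
10. A. Albasyoni, M. Safaryan, L. Condat, P. Richtárik. Optimal gradient compression for distributed and federated learning. arXiv:2010.03246.
11. H. Zhu, A. Ghosh, A. Mazumdar. Optimal compression of unit norm vectors in the high distortion regime. arXiv:2307.07941.
12. P. Chou, T. Lookabaugh, R. Gray. Entropy-constrained vector quantization. *IEEE Trans. ASSP*, 1989.
13. D. Neuhoff, R. Gilbert. Causal source codes. *IEEE Trans. Inf. Theory*, 1982.
14. D. Barber, F. Agakov. The IM algorithm: a variational approach to information maximization. *NeurIPS*, 2003.
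15. M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
16. R. Kannan, S. Vempala, A. Vetta. On clusterings: good, bad and spectral. *J. ACM*, 2004.
17. G. Lawler, A. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. AMS*, 1988.

## A Appendix

### A.1 Notation and a Useful Lemma

Let $\varphi$ and $\mathcal N$ be the standard normal density and distribution function. For $t\in[0,1]$, let $h(t)$ be the binary entropy and put
$$a(t)=t(1-t),\qquad m(t)=\sqrt{a(t)h(t)},\qquad\gamma(t)=\varphi(\mathcal N^{-1}(t)),$$
$$\delta(t)=t^2\ln t-(1-t)^2\ln(1-t).$$
Differentiation gives $\gamma\gamma''=-1$ and $\delta'=1-2h$. Thus $\delta$ is concave on $[0,\frac12]$ and vanishes at both endpoints, so it is nonnegative there.

The identity
$$\frac{-\ln t}{1-t}=\int_0^1\frac{d\theta}{\theta+(1-\theta)t}\tag{3}$$
shows that $-\ln t/(1-t)$ is convex and $-t\ln t/(1-t)$ is concave.

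**Lemma 2.** On $[0,1]$ we have $m^2\le\frac C2\gamma^2$.

*Proof.* The function
$$\frac ha+\ln a=-\frac{t\ln t}{1-t}-\frac{(1-t)\ln(1-t)}t$$
is concave and symmetric about $\frac12$, where it equals $\ln4$. Hence $m\le\mu:=a\sqrt\ell$, where $\ell=\ln(4/a)\ge\ln16$. Direct calculation gives
$$-\mu\mu''=(1-4a)\Big(\frac12+\frac1{4\ell}\Big)+a(2\ell-1).$$
The derivative of the right side with respect to $a$ is at least $2\ell-5-1/\ell>0$. So $-\mu\mu''$ increases on $(0,\frac12]$.

The ratio $\mu/\gamma$ is symmetric, tends to $1/\sqrt2$ at $0$, and equals $\sqrt{C/2}$ at $\frac12$. Suppose it has a maximum $c_0>\sqrt{C/2}$ at some $t_0<\frac12$. Then $\mu-c_0\gamma$ has a maximum of value zero at $t_0$, which gives $-\mu\mu''(t_0)\ge c_0^2$.

The minimum $c_1<c_0$ of the ratio on $[t_0,1-t_0]$ is attained at some $t_1\in(t_0,\frac12]$. The same reasoning gives $-\mu\mu''(t_1)\le c_1^2$. This contradicts monotonicity. ∎

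### A.2 Proof of Lemma 1

Label the values of $X$ by $i$. Write $p_i>0$ for their probabilities and $x_i=x(i)$.

**Step 1: A relaxation.** For a vector $w=(w_i)$, define
$$\Phi(w)=\sup_\tau\sum_ip_i\ln\frac{T_i(w_i)}{p_i},\qquad T_i(y)=\int\tau_i(z)\varphi(z-y)\,dz,$$
where the $\tau_i\ge0$ are measurable and $\sum_i\tau_i=1$. Then $0\le\Phi\le H(X)$. The function $\Phi$ is invariant under a common shift of the $w_i$ and vanishes on constant vectors.

Each function $\ln T_i(y)+y^2/2$ is a log-Laplace transform, hence convex. Therefore $\Phi(w)+\frac12\sum_ip_iw_i^2$ is finite and convex, and $\Phi$ is continuous. The minimum
$$J=\min_w\Big\{\tfrac12\sum_ip_i(x_i-w_i)^2+\Phi(w)\Big\}\tag{4}$$
is thus attained.

Take $w_i=\mathbb E[Y\mid X=i]$. Since $\sum_iT_i(y)=1$, the variational bound on mutual information [14] and Jensen's inequality give
$$I(X;Y)\ge\mathbb E\ln\frac{T_X(Y)}{p_X}\ge\sum_ip_i\ln\frac{T_i(w_i)}{p_i}-\tfrac12\mathbb E\operatorname{Var}(Y\mid X).$$
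Also $\mathbb E(x(X)-Y)^2=\sum_ip_i(x_i-w_i)^2+\mathbb E\operatorname{Var}(Y\mid X)$. The right side of (1) is therefore at least $J$.

We show by induction on the number of values of $X$ that the left side of (1) can be made at most $J$. From now on, let $w$ minimize (4). If $w$ is constant, a constant $Q$ works.

Otherwise, we will partition the values into sets $A$ and $B$, with probabilities $u$ and $v=1-u$, such that
$$J-uJ_A-vJ_B\ge h(u)/C.\tag{5}$$
Here $J_A$ and $J_B$ denote (4) for the two conditional laws. Revealing the side and then using the quantizers given by induction proves the lemma.

**Step 2: The structure of $\Phi$.** For any $\lambda_i>0$, applying $\ln s\le s-1$ to $s=\lambda_iT_i(w_i)/p_i$ gives
$$\Phi(w)\le-\sum_ip_i\ln\lambda_i+\int\max_i\lambda_i\varphi(z-w_i)\,dz-1.\tag{6}$$

Let $y_1<\dots<y_N$ be the distinct entries of $w$, with total probabilities $P_1,\dots,P_N$. Choose $-\infty=c_0<c_1<\dots<c_N=\infty$ to maximize
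$$\sum_jP_j\ln q_j,\qquad q_j=\int_{c_{j-1}}^{c_j}\varphi(z-y_j)\,dz.$$
The maximum exists because the sum tends to $-\infty$ when an interval degenerates. With $\lambda_j=P_j/q_j$, stationarity in $c_j$ reads
$$\lambda_j\varphi(c_j-y_j)=\lambda_{j+1}\varphi(c_j-y_{j+1}).$$

The ratio $\varphi(z-y_{j+1})/\varphi(z-y_j)$ increases in $z$. It follows that
$$\rho(z)=\max_j\lambda_j\varphi(z-y_j)$$
equals its $j$-th term on $(c_{j-1},c_j)$. So $\rho$ is a continuous probability density that gives this interval mass $P_j$.

For $i$ in group $j$, take $\tau_i=(p_i/P_j)\mathbf 1_{(c_{j-1},c_j]}$ and use the weight $\lambda_j$ in (6). The resulting lower and upper bounds agree, and
$$\Phi(w)=\sum_jP_j\ln(q_j/P_j).\tag{7}$$
This step applies to every $w$ and every law $p$.

**Step 3: The split.** After a reflection we may assume $P_1\le\frac12$. Let $A$ be the first group and $B$ its complement. Put
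$$u=P_1,\qquad\lambda=\lambda_1,\qquad t=u/\lambda=q_1,\qquad\kappa=\rho(c_1)=\lambda\gamma(t).$$

Replace $\Phi$ in (4) by the right side of (6), keeping the weights fixed. This majorizes the objective and touches it at $w$, so $w$ still minimizes it.

Now differentiate with respect to a common shift of the coordinates in $A$. The integral in (6) has derivative
$$\int_{-\infty}^{c_1}(z-y_1)\lambda\varphi(z-y_1)\,dz=-\kappa.$$
Hence $\sum_Ap_i(x_i-w_i)=-\kappa$. Shift invariance of $\Phi$ gives $\sum_ip_i(x_i-w_i)=0$, so the sum over $B$ is $\kappa$.

Use $w-\kappa/u$ as a candidate for $J_A$, and $w+\kappa/v$ as a candidate for $J_B$. Since $w$ is constant on $A$,
$$J-uJ_A-vJ_B\ge\frac{\kappa^2}{2uv}+\Phi(w)-v\Phi_B(w),$$
where $\Phi_B$ is defined for the conditional law on $B$.

Apply (7) to $\Phi_B$ as well, and denote its optimal Gaussian interval masses by $\tilde q_2,\dots,\tilde q_N$. We obtain
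$$J-uJ_A-vJ_B\ge\frac{\kappa^2}{2uv}-u\ln\lambda-v\ln v-E,\qquad E=\sum_{j\ge2}P_j\ln\frac{\tilde q_j}{q_j}.\tag{8}$$

**Step 4: Comparison with a single Gaussian.** We claim that
$$\lambda<1,\qquad E\le(\lambda-u)\ln\frac{\lambda}{\lambda-u}.\tag{9}$$

Let $z(s)$ be the quantile function of $\rho$. Put $f(s)=\rho(z(s))$, and let $y(s)=y_j$ when $z(s)$ lies in the $j$-th interval. Within each interval,
$$z'=1/f,\qquad f'=y-z,\qquad f''=-1/f.$$
At each boundary, $f$ is continuous and $f'$ jumps upward.

For $0<s<\lambda$, the corresponding functions for the single density $\lambda\varphi(\cdot-y_1)$ are
$$z_0(s)=y_1+\mathcal N^{-1}(s/\lambda),\qquad f_0(s)=\lambda\gamma(s/\lambda).$$
They satisfy the same equations with $y=y_1$, and $f_0=f$ on $(0,u]$.

The difference $f-f_0$ has positive right derivative at $u$. Between boundaries,
$$(f-f_0)''=\frac{f-f_0}{ff_0}.$$
The difference is therefore convex for as long as it is positive, so it stays positive and increasing on $(u,\min\{\lambda,1\})$. Since $f(1^-)=0$, we must have $\lambda<1$. In particular, $f_0\le f$ on $[u,\lambda]$.

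To bound $E$ we use monotone transport, in the manner of [15]. By a limiting argument, we may truncate the first of the new intervals at a finite left endpoint. Consider the density that equals $(P_j/\tilde q_j)\varphi(\cdot-y_j)$ on the $j$-th new interval. It has total mass $1-u$. Let $\tilde z(s)$, for $u\le s<1$, be the point with mass $s-u$ to its left, and put $e=\tilde z-z$.

The function $e$ is continuous and piecewise smooth, and $1+fe'=\tilde z'/z'>0$. It is bounded near $1$, because Gaussian quantiles at proportional tail probabilities have a difference tending to zero. When $y(s)=y_j$,
$$\ln\frac{\tilde q_j}{q_j}=\ln\frac{\tilde z'\,\varphi(\tilde z-y_j)}{z'\,\varphi(z-y_j)}=\ln(1+fe')+f'e-\frac{e^2}2.$$

Let $\chi(r)=r-\ln(1+r)$. It is nonnegative and satisfies $\chi(\theta r)\le\chi(r)$ for $0\le\theta\le1$. Integrate the last display over $(u,1)$ by parts. Using $f(u)=f_0(u)=\kappa$ and $f(1^-)=f_0(\lambda)=0$, we get
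$$
\begin{aligned}
E&=-\kappa e(u)-\int_u^1\Big[\chi(fe')+\frac{e^2}2\Big]ds\\
&\le-\kappa e(u)-\int_u^\lambda\Big[\chi(f_0e')+\frac{e^2}2\Big]ds\\
&=\int_u^\lambda\Big[\ln(1+f_0e')+f_0'e-\frac{e^2}2\Big]ds\\
&=\int_u^\lambda\ln\big[\lambda\varphi(z_0+e-y_1)\,(z_0+e)'\big]\,ds.
\end{aligned}
$$
Since $1+f_0e'>0$, the map $z_0+e$ is increasing. The expression inside the last logarithm therefore integrates to at most $\lambda$. Jensen's inequality proves (9).

**Step 5: The split pays for its entropy.** By (8) and (9),
$$J-uJ_A-vJ_B\ge h(u)-\lambda h(t)+\frac{\lambda^2\gamma(t)^2}{2uv}.$$
By Lemma 2 and $\lambda=u/t$, this is at least $h(u)-uG(t)$, where
$$G(s)=\frac{h(s)}s\Big(1-\frac{1-s}{Cv}\Big).$$
We have $h(u)-uG(u)=h(u)/C$ and $u<t<1$. It remains to show that $G$ is nonincreasing on $[u,1)$. Differentiating,
$$Cvs^2G'(s)=(Cv-1+s)\ln(1-s)+sh(s).$$
Since $C\ge2$, $v\ge\frac12$ and $v\ge1-s$, we have $Cv-1+s\ge\max\{s,1-s\}$.

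- For $s\ge\frac12$, the right side is at most $s[\ln(1-s)+h(s)]\le0$.
- For $s\le\frac12$, it is at most $(1-s)\ln(1-s)+sh(s)=-\delta(s)\le0$.

This proves (5) and the lemma. ∎

### A.3 Proof of Theorem 2

**Lemma 3.** Let $\ell\ge0$ be a finitely valued random variable with mean one. Then
$$\Big(\int_0^\infty m(\Pr[\ell>s])\,ds\Big)^2\le C\,\mathbb E[\ell\ln\ell].$$

*Proof.* Realize $\ell$ as a nondecreasing function of a standard normal variable $N$. Then $\int_0^\infty\gamma(\Pr[\ell>s])\,ds=\mathbb E[N\ell]$. The Gibbs variational inequality gives $\theta\,\mathbb E[N\ell]\le\mathbb E[\ell\ln\ell]+\theta^2/2$ for all $\theta$. Hence $(\mathbb E[N\ell])^2\le2\mathbb E[\ell\ln\ell]$. Apply Lemma 2. ∎

We prove the theorem by induction on the number of values of $X$. The case of one value is trivial. As in expander decompositions [16], we either find a good cut or obtain a spectral gap.

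**Case 1: A good cut.** Suppose some set $A$ with probability $u\in(0,1)$ satisfies $I(\mathbf 1_A(X);Y)\ge h(u)/(10C)$. Reveal $\mathbf 1_A(X)$, and apply the induction hypothesis to the two conditional laws of $(X,Y)$. Both moment conditions follow by conditioning. By the chain rule, the rate is at most
$$h(u)+10C\,I(X;Y\mid\mathbf 1_A(X))\le10C\,I(X;Y).$$

**Case 2: No good cut.** Take a set $A$ with probability $u\in(0,1)$, and let $u_y=\Pr[X\in A\mid Y=y]$. Apply Lemma 3 to the variable that equals $u_y/u$ on $A$ and $(1-u_y)/(1-u)$ off $A$. Averaging over $y$ gives
$$\frac{h(u)}{a(u)}\operatorname{Var}(u_Y)\le C\,I(\mathbf 1_A(X);Y)\le\frac{h(u)}{10}.$$
If $X'$ is a conditionally independent copy of $X$ given $Y$, it follows that
$$\Pr[X\in A,\ X'\notin A]=a(u)-\operatorname{Var}(u_Y)\ge0.45\min\{u,1-u\}.$$

We now use the standard Cheeger argument [17]. Let $f(X)$ have median zero, and put $F=f|f|$. Integrating the last bound over the level sets of $F$, and then applying Cauchy–Schwarz, gives
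$$0.9\,\mathbb Ef(X)^2\le\mathbb E|F(X)-F(X')|\le\sqrt{2\,\mathbb E\operatorname{Var}(f(X)\mid Y)}\cdot2\sqrt{\mathbb Ef(X)^2}.$$
Since $0.81/8>0.1$, we obtain $\operatorname{Var}\mathbb E[f(X)\mid Y]\le0.9\operatorname{Var}f(X)$. This holds for every $f$, because both sides are shift invariant. Passing to the adjoint operator,
$$\operatorname{Var}\mathbb E[g(Y)\mid X]\le0.9\operatorname{Var}g(Y).\tag{10}$$

To build the quantizer, put
$$\ell_y(x)=\frac{\Pr[X=x\mid Y=y]}{\Pr[X=x]},\qquad u_{y,s}=\Pr[\ell_y(X)>s],\qquad b_y=\int_0^\infty m(u_{y,s})\,ds.$$
Let the seed $Z$ be a Poisson process on $\{(y,s):0<u_{y,s}<1\}$ with intensity
$$\Lambda(y,s)=10\,b_y\,\frac{a(u_{y,s})}{m(u_{y,s})}$$
relative to $P_Y(dy)\,ds$. The total intensity is finite, because $\ell_y$ and $a/m$ are bounded.

Let $Q$ list the bits $\mathbf 1[\ell_y(X)>s]$ over the points $(y,s)$ of $Z$. By subadditivity of entropy, the identity $ah=m^2$, and Lemma 3,
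$$H(Q\mid Z)\le\iint h(u_{y,s})\Lambda(y,s)\,ds\,P_Y(dy)=10\,\mathbb Eb_Y^2\le10C\,I(X;Y).$$

It suffices to treat $g$ with mean zero, since a constant can be added back. Define
$$\hat g=\sum_{(y,s)\in Z}g(y)\,\frac{\mathbf 1[\ell_y(X)>s]-u_{y,s}}{\Lambda(y,s)}.$$
The mean and variance formulas for Poisson sums give
$$\mathbb E[\hat g\mid X=x]=\int g(y)(\ell_y(x)-1)\,P_Y(dy)=\mathbb E[g(Y)\mid X=x],$$
$$\mathbb E\operatorname{Var}(\hat g\mid X)=\iint g(y)^2\frac{a(u_{y,s})}{\Lambda(y,s)}\,ds\,P_Y(dy)\le0.1\,\mathbb Eg(Y)^2.$$
Adding (10) yields $\mathbb E\hat g^2\le\mathbb Eg(Y)^2$. ∎

### A.4 Proof of Theorem 1

**Finite $X$, approximate mean.** We first obtain the three conclusions with the conditional mean correct only up to an arbitrarily small $L^2$ error. For $k\ge2$, apply Theorem 2 to the coordinates of $Y$.

For $k=1$, let $\mathcal K$ be the set of triples $(w,\alpha,\beta)$ for which some seeded quantizer and reconstruction satisfy
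$$\mathbb E[\hat Y\mid X]=w(X),\qquad\mathbb E\hat Y^2\le\alpha,\qquad H(Q\mid Z)\le C\beta.$$
This is a convex subset of a finite-dimensional space. Suppose $(\mathbb E[Y\mid X],\mathbb EY^2,I(X;Y))$ lies outside its closure. Strict separation gives a function $x$ and numbers $r_1,r_2\ge0$ with
$$\inf_{\mathcal K}\{-\mathbb E[x(X)w(X)]+r_1\alpha+r_2\beta\}>-\mathbb E[x(X)Y]+r_1\mathbb EY^2+r_2I(X;Y).$$

Since $\alpha,\beta\ge0$ on $\mathcal K$, we may increase $r_1$ and $r_2$ slightly so that both are positive. Normalize $r_2=1$ and put $r=\sqrt{2r_1}$. Apply Lemma 1 to $x/r$ and $rY$. The resulting $Q$, with $\hat Y=\mathbb E[x(X)\mid Q]/r^2$, violates the strict inequality. So the triple lies in the closure.

**General $X$, exact mean.** Choose a finitely valued function $X_0$ of $X$ such that $\mathbb E[Y\mid X_0]$ is close to $\mathbb E[Y\mid X]$ in $L^2$. Apply the previous step to $(X_0,Y)$, noting that $I(X_0;Y)\le I(X;Y)$. We obtain a reconstruction $\hat Y_0$ whose remaining bias
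$$V=\mathbb E[Y\mid X]-\mathbb E[\hat Y_0\mid X]$$
is as small in $L^2$ as we wish.

Encode each coordinate of $V$ by subtractive dithering with an independent seed. For $U_j$ uniform on $[0,1)$, set
$$Q_j=\lfloor V_j/\Delta+U_j\rfloor,\qquad\hat V_j=\Delta(Q_j-U_j+\tfrac12).\tag{11}$$
Then $\mathbb E[\hat V_j\mid X]=V_j$, $|\hat V_j-V_j|\le\Delta/2$, and $\mathbb E|Q_j|=\mathbb E|V_j|/\Delta$.

The entropy of an integer variable tends to zero with its first absolute moment. Choose $\Delta$ small, and then make $\|V\|_{L^2}/\Delta$ small. The reconstruction $\hat Y=\hat Y_0+\hat V$ has all the required properties. ∎

### A.5 Proof of Theorem 3

Let $Y$ be feasible for $R(D)$, and take $\hat Y$ from Theorem 1. The conditional means agree, so
$$\mathbb E\|\hat Y-X\|^2-\mathbb E\|Y-X\|^2=\mathbb E\|\hat Y\|^2-\mathbb E\|Y\|^2\le\epsilon.$$
Also $\hat Y$ is unbiased whenever $Y$ is. Thus $S(D+\epsilon)\le K_kR(D)+\epsilon$, and likewise for $S^u$ and $R^u$.

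Applying (11) to $X$ itself shows that $S$ and $S^u$ are finite on $(0,\infty)$. Being convex, they are continuous there. Letting $\epsilon\to0$ proves (2).

For a compressor with cost $B$, independence of the blocks and convexity of $R$ give the usual converse
$$B\ln2\ge I(\mathbf p;\hat{\mathbf p})\ge\sum_{j=1}^nI(\mathbf p_j;\hat{\mathbf p}_j)\ge nR(D).$$
If the compressor is unbiased, then $\mathbb E[\hat{\mathbf p}_j\mid\mathbf p_j]=\mathbf p_j$, and $R^u$ may replace $R$.

Finally, choose a feasible seeded quantizer with rate at most $S(D)+(\ln2)/n$, or $S^u(D)+(\ln 2)/n$ in the unbiased case. Apply it to all blocks with independent seeds. A Shannon code for the indices given the seeds has expected length at most $nH(Q\mid Z)/\ln2+1\le K_kB+2$. ∎

### A.6 Proof of Theorem 4

Let $X=m'(T)$ with $T$ uniform on $(0,1)$, and put $\beta=\sqrt{h/a}$. Using $a''=-2$ and $h''=-1/a$, we find
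$$m'=\frac{(1-2t)\beta}2+\frac{h'}{2\beta},\qquad-mm''=h+\frac12+\frac{(a'h-ah')^2}{4ah}.\tag{12}$$
So $m$ is strictly concave and $-m''\ge h/m=\beta$. By (3), $\beta^2$ is convex. It is also symmetric, so $\beta$ decreases on $(0,\frac12]$.

**The variance.** We have $\mathbb EX=0$, and $\sigma^2=\mathbb EX^2$ is finite by (12). Moreover,
$$M:=\int_0^1(1-2t)^2\beta^2\,dt=\frac{\pi^2}3-2,\qquad\int_0^1(1-2t)h'\,dt=1.$$
Cauchy–Schwarz gives $\int_0^1 (h')^2/\beta^2\,dt\ge1/M$. Squaring the first identity in (12) and integrating,
$$2\sigma^2\ge1+\tfrac12(M+1/M)>2.032.\tag{13}$$

**An inequality for intervals.** We claim that for $0\le s<t\le1$,
$$\frac{(m(t)-m(s))^2}{t-s}\le-(t-s)\ln(t-s)+\delta(t)-\delta(s).\tag{14}$$
Equality holds at $s=0$. By reflection, assume $s+t\le1$. Slide the interval to the right from $0$, keeping its length fixed. The derivative of the left side minus the right side is
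$$2\Big[h(t)-h(s)-(m(t)-m(s))\frac{m'(s)-m'(t)}{t-s}\Big].\tag{15}$$

Put $t_*=\min\{t,1-t\}$, so that $t_*\ge s$. Since $h=\beta m$ and $\beta(s)\ge\beta(t_*)$,
$$h(t)-h(s)\le\beta(t_*)(m(t)-m(s)),\qquad m(t)-m(s)\ge0.$$
From $-m''\ge\beta$ we get $m'(s)-m'(t_*)\ge\beta(t_*)(t_*-s)$. If $t>\frac12$, then (12) also gives
$$m'(t_*)-m'(t)=2m'(t_*)\ge\beta(t_*)(t-t_*).$$
In either case $m'(s)-m'(t)\ge\beta(t_*)(t-s)$. So (15) is nonpositive, which proves (14).

**All quantizers.** Summing (14) over a finite partition into intervals gives $\operatorname{Var}\mathbb E[X\mid Q]\le H(Q)$. Equivalently,
$$\mathbb E\operatorname{Var}(X\mid Q)+H(Q)\ge\sigma^2.\tag{16}$$

Now take any finite quantizer, with cell probabilities $q_l$ and cell means $\bar x_l$. As in [12], reassign each $x$ to a label minimizing $(x-\bar x_l)^2-\ln q_l$. The new cells are intervals, and the left side of (16) does not increase. So (16) holds for every finite quantizer. It extends to countable quantizers by merging all but finitely many labels and taking a limit. Averaging over the seed gives
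$$S(D)\ge\sigma^2-D.$$

The Gaussian upper bound is $R(D)\le\frac12\ln(\sigma^2/D)$. Hence $\liminf_{D\uparrow\sigma^2}S(D)/R(D)\ge2\sigma^2$.

For the unbiased case, multiply a reconstruction with error at most $D$ by $\sigma^2/(\sigma^2+D)$. Its error becomes at most $\sigma^2D/(\sigma^2+D)$, so $S^u(D)\ge\sigma^4/(\sigma^2+D)$. Adding Gaussian noise gives $R^u(D)\le\sigma^2/(2D)$. Hence $\liminf_{D\to\infty}S^u(D)/R^u(D)\ge2\sigma^2$. Together with (13), this proves the theorem. ∎
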